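# How Many Past Assortments Does a Robust Revenue Estimate Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm can predict the revenue of a new assortment by taking the worst case over all distributions on preference lists that reproduce its past sales. This is the robust estimate of Farias, Jagabathula and Shah. We ask how many past assortments it needs in order to come within $\varepsilon$ of the true revenue on average, whatever the true model. We answer this when past purchase rates are known exactly and the new assortment is a uniformly random set of $qN$ of the $N$ products, for fixed $q\le 1/2$, fixed small $\varepsilon$ and large $N$.

If the past assortments also have size $qN$, then $N^{\Theta(1/\varepsilon)}$ of them are necessary and sufficient. Yet $\tilde O(\varepsilon^{-2}\log N)$ random ones already make every individual consistent model accurate on average. If each past assortment instead includes each product independently with probability $q$, the requirement falls to $N^{\Theta(\log(1/\varepsilon))}$, and no choice of assortments improves the order of this exponent. Both lower bounds hold for a multinomial logit model with identical products.

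## 1. Introduction

Retailers routinely have to predict what an assortment will earn before they have offered it. Customers substitute among products, so the prediction requires a model of choice. Farias, Jagabathula and Shah (2013), henceforth FJS, proposed a way to avoid selecting one: consider every distribution over preference lists that matches the sales data, and report the least revenue among them. With exact data, this estimate never exceeds the truth, and it can only improve as more assortments are observed.

How quickly does it improve? In the FJS case study, the cross-validated error barely changed when the training set shrank from nine tenths of the assortments to one half. They read this as resistance to over-fitting, and suggested the sparsity of the worst-case model as an explanation. They did not give a rate.

It is tempting to get a rate from a generalization bound, and such a bound is indeed available. After a few random assortments, *every* consistent model predicts *most* assortments well. But the robust estimate picks a new model for each query, after seeing the query. Each consistent model may be wrong on very few assortments while almost every assortment has some consistent model that is wrong on it.

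In this paper we measure that effect. It is large, and it depends sharply on a feature of the data that looks harmless: whether the past assortments all have the same size.

### 1.1. Contributions

Fix $q\in(0,1/2]$ and let the new assortment be uniform among those of size $k=qN$. Exact purchase rates are observed on $m$ past assortments, where $N\le m\le e^{cN}$ for a small constant $c=c(q)$. The error is governed by

$$d=\frac{\log m}{\log(N/\log m)},$$

which is about $\kappa$ when $m=N^\kappa$.

- **Past Assortments of One Size:** For random past assortments of size $k$, the expected error is $O(1/d)$ under every true model. For a logit model with identical products and unit prices, it is $\Omega(1/d)$ however the past assortments of size $k$ are chosen (Theorem 1). The lower bound rests on an exact identity that hides a group of customers from all assortments of a given size.

- **Past Assortments of Varying Size:** If each product is offered independently with probability $q$, the expected error is $O(e^{-cd})$ under every true model. For the same logit model, no collection of assortments of any sizes does better than $e^{-O(d)}$ (Theorem 2). Fluctuations of order $\sqrt N$ in size thus turn an error polynomial in $1/d$ into one exponentially small in $d$.

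For fixed small $\varepsilon$ and large $N$, the consequences are as follows. The first row is a routine bound, included for comparison.

| Prediction | Past assortments | Number for expected error $\varepsilon$ |
|---|---|---|
| Any consistent model fixed before the query | Random, of size $k$ | $\tilde O(\varepsilon^{-2}\log N)$ |
| Robust estimate | Of size $k$, random or best chosen | $N^{\Theta(1/\varepsilon)}$ |
| Robust estimate | Independent inclusion, or best chosen of any sizes | $N^{\Theta(\log(1/\varepsilon))}$ |

### 1.2. Relevant Literature

The robust estimate is an endpoint of what econometricians call an identified set; see Manski (2007) and Sher et al. (2011). Scheid et al. (2026) study statistical inference on such endpoints. Sturt (2021) gives algorithms for maximizing the FJS estimate over assortments, and shows that revenue-ordered past assortments certify no improvement. Yu et al. (2026) design experimental assortments for choice estimation. We know of no earlier determination of the rate at which the robust estimate converges in the number of assortments.

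The closest quantitative result is due to Chierichetti et al. (2024). They show that complete data on assortments of size up to $\Theta(\sqrt N)$ are necessary and sufficient to predict all choice probabilities to a small constant error, a result akin to the approximate inclusion–exclusion of Linial and Nisan (1990). Their guarantee covers every query and uses $N^{\Theta(\sqrt N)}$ assortments. We treat a typical query and arbitrary collections of past assortments. Polynomially many then suffice, and we determine the order of the exponent.

In learning theory, the difference between accuracy of each consistent hypothesis and agreement among all of them underlies reliable and selective prediction (Rivest and Sloan 1988, El-Yaniv and Wiener 2010). Rademacher bounds for choice models appear, for example, in Aouad and Désir (2022). Our upper bounds extrapolate a generating function from its low-order coefficients, an idea familiar from population recovery (Moitra and Saks 2013, Polyanskiy et al. 2017).

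## 2. The Choice Model and Problem Formulation

### 2.1. Choice Model

The products are $1,\dots,N$, with prices $p_j\in[0,1]$. Option $0$, no purchase, is always available. An assortment is a set $S$ of products. A customer has a ranking $\sigma$ of $\{0,\dots,N\}$ and picks her top option in $S\cup\{0\}$. A *choice model* $\mu$ is a distribution over rankings. It determines purchase probabilities $\mathbb P_\mu(j\mid S)$ and revenues

$$R_\mu(S)=\sum_{j\in S}p_j\,\mathbb P_\mu(j\mid S).$$

We write $R_\sigma$ for the revenue of a single ranking and $\lambda$ for the true model. Our lower bounds use the multinomial logit model $\lambda^*$ with weight $1$ on each product and weight $k$ on option $0$:

$$\mathbb P_{\lambda^*}(j\mid S)=\frac1{k+|S|},\qquad j\in S.$$

### 2.2. Data

The seller knows $\mathbb P_\lambda(\cdot\mid S_i)$ exactly for past assortments $S_1,\dots,S_m$. Let $\Lambda$ be the set of all choice models that agree with these data. Fix $q\in(0,1/2]$, with $k=qN$ a positive integer. We consider two random designs, in each of which the $S_i$ are independent.

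- *Fixed-size design:* $S_i$ is uniform among the sets of $k$ products.
- *Independent design:* $S_i$ contains each product independently with probability $q$.

### 2.3. Problem Formulation

The new assortment $M$ is always a uniform set of $k$ products, independent of the past. The robust estimate and its error are

$$R^{\min}(M)=\min_{\mu\in\Lambda}R_\mu(M),\qquad \operatorname{gap}(M)=R_\lambda(M)-R^{\min}(M)\ge0.$$

We want the order of $\mathbb E\operatorname{gap}(M)$. As a benchmark, here is the error of a model chosen before the query is drawn.

**Proposition 1.** *Let $m\ge2$, and let $S_1,\dots,S_m,S$ be independent draws from one of the two designs. For every $\lambda$ and every price vector,*

$$\mathbb E\Big[\sup_{\mu\in\Lambda}\mathbb E_S\big|R_\mu(S)-R_\lambda(S)\big|\Big]\le\frac4m+4\sqrt{\frac{2\lceil q^{-1}\log m\rceil\log(N+1)}{m}}.$$

The proof is in Appendix A. Sparsity plays no part in it: all consistent models generalize. Our question is what happens when the supremum is moved inside the expectation over the query.

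## 3. Revenue Estimates: Past Assortments of One Size

**Theorem 1.** *There are $c,C>0$, depending only on $q$, such that the following hold whenever $N\le m\le e^{cN}$.*

*(a) Under the fixed-size design, $\mathbb E\operatorname{gap}(M)\le C/d$ for every $\lambda$ and every price vector.*

*(b) Let $\lambda=\lambda^*$ and let $S_1,\dots,S_m$ be any assortments of size $k$. For all but a fraction $1/m$ of the assortments $M$ of size $k$, and for every price vector,*

$$R^{\min}(M)\le(1-c/d)\,R_\lambda(M).$$

For $N\le m\le e^{\sqrt N}$ and large $N$, the worst-case error is therefore of order $\log N/\log m$. The error in Proposition 1 is, up to logarithms, $m^{-1/2}$.

The proof is in Appendix B. The source of the slow rate is easiest to see when $q=1/2$. Given $M$, form $n+1$ equal groups of customers. One special group begins its list with $n$ random products from outside $M$. For $0\le j<n$, group $j$ begins with one random product from $M$, followed by $j$ from outside.

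If an assortment of size $N/2$ holds a fraction $\alpha$ of $M$, it must hold a fraction $1-\alpha$ of the complement. The probabilities that the groups find nothing in these opening segments then add up to

$$\alpha^n+(1-\alpha)(1+\alpha+\dots+\alpha^{n-1})=1,$$

whatever $\alpha$ is. Their combined purchases also turn out to be exactly uniform over the assortment. So no assortment of size $N/2$ can detect that the population was built around $M$.

When $n$ is a large multiple of $\log m$ and $M$ is typical, the special group almost never exhausts its opening segment in a past assortment. Under $M$ it always does. What it does next is unconstrained by the data, which gives an error of order $1/\log m$. Signed combinations of this construction improve that to $1/d$.

Any prediction guaranteed not to exceed the true revenue is at most $R^{\min}$, so part (b) applies to all such predictions. It also persists when the exact rates are replaced by intervals containing them, since that only enlarges $\Lambda$.

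## 4. Revenue Estimates: Past Assortments of Varying Size

The identity above needs the fraction of $M$ on offer to determine the fraction of its complement on offer. Under the independent design the two fractions vary separately, though only slightly. This is enough to change the rate.

**Theorem 2.** *There are $c,C>0$, depending only on $q$, such that the following hold whenever $N\le m\le e^{cN}$.*

*(a) Under the independent design, $\mathbb E\operatorname{gap}(M)\le Ce^{-cd}$ for every $\lambda$ and every price vector.*

*(b) Let $\lambda=\lambda^*$, let all prices equal $1$, and let $S_1,\dots,S_m$ be any assortments of any sizes. Then $\mathbb E\operatorname{gap}(M)\ge e^{-Cd}$.*

The proof is in Appendix C. The query has the same distribution in both theorems. For large $d$, the worst-case guarantee is thus better when the past assortments are *not* drawn from the distribution of the query.

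If $m=\lceil N^\kappa\rceil$ with $\kappa\ge1$ fixed, then $d\to\kappa$ as $N\to\infty$. Removing past assortments cannot decrease the gap. The two theorems therefore give the following.

**Corollary 1.** *Fix $q$ and a sufficiently small $\varepsilon>0$, and let $N$ be large in terms of both. To ensure $\mathbb E\operatorname{gap}(M)\le\varepsilon$ for all true models and prices, $N^{\Theta(1/\varepsilon)}$ past assortments are necessary and sufficient if they must have size $k$. If their sizes are unrestricted, the number is $N^{\Theta(\log(1/\varepsilon))}$. The implied constants depend only on $q$.*

## 5. Conclusion and Potential Future Directions

In the setting studied here, predicting revenue takes logarithmically many assortments. Certifying it takes polynomially many, with an exponent that grows with the required accuracy. That exponent is exponentially larger when all past assortments have the size of the query. Our constants are not optimized, and we make no numerical claim about product lines as small as those in the FJS experiments.

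Two questions seem natural.

1. Does the $O(1/d)$ bound hold uniformly as $q\to0$? Our upper bound loses a factor $1/q$, whereas the construction in Appendix B.2 has absolute constants.
2. Is there a distribution on assortments, used for both past and query, under which the gap stays bounded away from zero for superpolynomially large $m$?

## Appendix A. Proofs for Section 2

### A.1. Proof of Proposition 1

Put $t=\lceil q^{-1}\log m\rceil$. Let $g_\sigma(S)$ indicate that none of the top $t$ options of $\sigma$ lies in $S\cup\{0\}$. Let $r_\sigma=(1-g_\sigma)R_\sigma$, and define $g_\mu,r_\mu$ by averaging. Then $0\le R_\mu-r_\mu\le g_\mu$. Under either design, $\mathbb E_Sg_\mu\le(1-q)^t\le1/m$.

Let $h_\mu=|r_\mu-r_\lambda|-g_\mu-g_\lambda$. If $\mu\in\Lambda$, then $h_\mu(S_i)\le0$ for all $i$. Also $|R_\mu-R_\lambda|\le h_\mu+2g_\mu+2g_\lambda$. The quantity to be bounded is therefore at most

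$$\frac4m+\mathbb E\sup_\mu\Big(\mathbb E_Sh_\mu(S)-\frac1m\sum_ih_\mu(S_i)\Big),$$

with the supremum over all choice models.

By symmetrization and contraction, the last term is at most twice the sum of the Rademacher complexities of $\{r_\mu\}$ and $\{g_\mu\}$. Each class is the convex hull of at most $(N+1)^t$ functions with values in $[0,1]$. By Massart's lemma, each complexity is at most $\sqrt{2t\log(N+1)/m}$. These tools are in Shalev-Shwartz and Ben-David (2014, Chapter 26). ∎

### A.2. Conventions for the Remaining Proofs

Logarithms are natural, and $C$ denotes constants depending only on $q$. By taking $c$ small we may assume that $N$ and $N/\log m$ exceed any given constant, and that $\log m\le k$. With $\Gamma=\log(N/\log m)$ we have $N/d=\Gamma e^\Gamma$, so

$$1\le d\le\log m,\qquad m\le(N/d)^d\le m^2. \tag{1}$$

For any constants $D\ge e$ and $\beta>0$, there is $\gamma\in(0,1]$ such that

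$$(DN/n)^n\le m^\beta\qquad\text{for }1\le n\le\gamma d. \tag{2}$$

Indeed, the left side increases for $n\le N$, and by (1) its value at $\gamma d$ is at most $m^{2\gamma+\gamma\log(D/\gamma)}$.

We use two results of Hoeffding (1963). Let $X$ count the successes in $\ell$ draws, with or without replacement, from a population with success fraction $q$. Each tail of $X-q\ell$ beyond $x$ has probability at most $e^{-2x^2/\ell}$. Also, $\mathbb E\varphi(X)\le\mathbb E\varphi(\mathrm{Bin}(\ell,q))$ for convex $\varphi$.

In the upper bounds, given $M$, let $\tilde R_\mu$ be the revenue function with all prices outside $M$ set to zero. Put

$$\eta_M=\sup_{\mu\in\Lambda}\mathbb E_S|\tilde R_\mu(S)-\tilde R_\lambda(S)|,$$

where $S$ follows the design in use. Since $M$ is independent of the past and $m\ge N$, Proposition 1 gives

$$\mathbb E\,\eta_M\le Cm^{-1/3}. \tag{3}$$

For a ranking $\sigma$, let $j_0,j_1,\dots$ be the members of $M$ ranked above $0$, best first, so that $R_\sigma(M)=p_{j_0}$. If there are none, the generating functions attached to $\sigma$ below vanish and the inequalities for $\sigma$ are trivial.

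In the lower bounds we describe customers by finite lists that contain $0$ and may have repetitions. Deleting repeats and appending the missing options gives a ranking with the same choices.

## Appendix B. Proofs for Section 3

### B.1. Proof of Theorem 1(a)

We construct a linear functional that nearly equals revenue on $M$, and then show that the data nearly determine it. Fix an integer $1\le n\le k$.

**Step 1: a generating function.** Let $\pi$ be a uniformly random injection from $M$ to its complement, and call $\pi(i)$ the partner of $i$. Form $M_\alpha$ by independently keeping each $i\in M$ with probability $\alpha$ and otherwise replacing it with its partner. Define

$$F_\mu(\alpha)=\mathbb E\tilde R_\mu(M_\alpha)=\sum_{\ell=0}^k\binom k\ell\alpha^\ell(1-\alpha)^{k-\ell}f_\mu(\ell). \tag{4}$$

Here $f_\mu(\ell)$ is the average of $\tilde R_\mu$ over the $k$-sets that meet $M$ in $\ell$ products.

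Fix $\sigma$ and $\pi$. Product $j_b$ is bought exactly when it is kept, $j_0,\dots,j_{b-1}$ are replaced, and every member whose partner outranks $j_b$ is kept. These conditions either conflict or have probability $(1-\alpha)^b\alpha^{e_b}$ for some $e_b\ge1$. For $b=0$ they do not conflict, and $e_0\le a+1$, where $a$ is the number of partners ranked above all of $M$.

The contribution $F_{\sigma,\pi}$ to (4) therefore satisfies

$$\alpha F_{\sigma,\pi}(\alpha)=R_\sigma(M)\,\alpha^{e_0+1}+(1-\alpha)h(\alpha),\qquad h(\alpha)=\sum_{b\ge1}c_b(1-\alpha)^{b-1}\alpha^{e_b+1}, \tag{5}$$

with $c_b\in[0,1]$. On the complex disc with diameter $[0,1]$ we have $|\alpha|^2+|1-\alpha|^2\le1$. Hence, for $\alpha\ne0$ in this disc,

$$|h(\alpha)|\le\frac{|\alpha|^2}{1-|1-\alpha|}\le2,$$

and $h(0)=0$.

**Step 2: the functional.** Substitute

$$\alpha(\rho)=\frac{q(1+\rho)}{1-(1-2q)\rho},\qquad 1-\alpha(\rho)=\frac{(1-q)(1-\rho)}{1-(1-2q)\rho}.$$

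This maps the closed unit disc onto the disc above, with $\alpha(0)=q$. It is also a probability generating function, with mean $(1-q)/(2q)$. For a polynomial $G$ in $\alpha$, let

$$\mathcal L[G]=\sum_{j\ge0}w_j\,[\rho^j]\,G(\alpha(\rho)),\qquad w_j=\frac{(n-j)(n-j+1)}{n(n+1)}\ \text{ for } j\le n,$$

and $w_j=0$ for $j>n$. Here $[\rho^j]$ extracts a Taylor coefficient. Note that $w_j-w_{j+1}=\frac2{n+1}(1-j/n)$ for $j<n$.

In particular, $1-2j/(n+1)\le w_j\le1$. Since $\alpha(\rho)^{e_0+1}$ is a probability generating function with mean at most $(a+2)/(2q)$,

$$1-\frac{a+2}{q(n+1)}\le\mathcal L[\alpha^{e_0+1}]\le1.$$

Next, $(1-\alpha)h(\alpha)=(1-\rho)g(\rho)$, where $g=\sum g_j\rho^j$ satisfies $|g|\le1/q$ on the closed unit disc. Fejér means are bounded by the supremum norm, so

$$\big|\mathcal L[(1-\alpha)h]\big|=\frac2{n+1}\Big|\sum_{j<n}(1-j/n)g_j\Big|\le\frac2{q(n+1)}.$$

By (5), for every $\sigma$ and $\pi$,

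$$R_\sigma(M)-\frac{a+4}{q(n+1)}\le\mathcal L[\alpha F_{\sigma,\pi}]\le R_\sigma(M)+\frac2{q(n+1)}. \tag{6}$$

The right inequality does not involve $a$, so we may use it for a model $\mu$ chosen after $M$. We use the left one for $\lambda$. For fixed $\sigma$, the sets $M$ and $\pi(M)$ form a uniform pair of disjoint $k$-sets, so $\mathbb Ea=k/(k+1)<1$. Thus

$$\mathbb E\operatorname{gap}(M)\le\frac7{q(n+1)}+\mathbb E\sup_{\mu\in\Lambda}\big|\mathcal L[\alpha(F_\lambda-F_\mu)]\big|. \tag{7}$$

**Step 3: the data control the last term.** Fix $\mu\in\Lambda$ and let $\Delta=f_\lambda-f_\mu$. Let $H$ be the law of $|S\cap M|$ for a uniform $k$-set $S$. Then $|\Delta|\le1$ and $\sum_\ell H(\ell)|\Delta(\ell)|\le\eta_M$.

Let $B$ and $B'$ be the mass functions of $\mathrm{Bin}(k,q)$ and $\mathrm{Bin}(N-k,q)$. Then

$$B(\ell)B'(k-\ell)=H(\ell)\,\mathbb P(\mathrm{Bin}(N,q)=k)\le H(\ell).$$

We use the bound $\mathbb P(\mathrm{Bin}(\nu,q)=j)\ge e^{-\nu\,\mathrm{KL}(j/\nu\,\|\,q)}/(\nu+1)$ (Cover and Thomas 2006, Theorem 11.1.4), together with $\mathrm{KL}(y\|q)\le(y-q)^2/(q(1-q))$. With $x=\ell-qk$, these give

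$$(N+1)B'(k-\ell)\ge\exp\Big(-\frac{x^2}{k(1-q)^2}\Big)\ge e^{-4x^2/k}\ge B(\ell)^2.$$

Hence $B^3\le(N+1)H$. By Hölder's inequality,

$$\sum_\ell B\Delta^2\le(N+1)^{1/3}\sum_\ell(H|\Delta|)^{1/3}\le(N+1)\,\eta_M^{1/3}.$$

For complex $\alpha$,

$$\frac{|\alpha|^2}q+\frac{|1-\alpha|^2}{1-q}=1+\frac{|\alpha-q|^2}{q(1-q)}. \tag{8}$$

On the circle $|\rho|=r:=\frac12\sqrt{n/k}$ we have $|\alpha-q|\le4q(1-q)r$, so (8) is at most $1+n/k$. Applying Cauchy–Schwarz to (4) gives, on this circle,

$$|\alpha(F_\lambda-F_\mu)|\le e^{n/2}\sqrt{N+1}\,\eta_M^{1/6}.$$

Since $\sum_{j<n}r^{-j}\le r^{-n}$, Cauchy's coefficient estimate yields

$$\big|\mathcal L[\alpha(F_\lambda-F_\mu)]\big|\le(4ek/n)^{n/2}\sqrt{N+1}\,\eta_M^{1/6}\le(4eN/n)^n\,\eta_M^{1/6}.$$

Take $\gamma$ from (2) with $D=4e$ and $\beta=1/36$, and set $n=\lfloor\gamma d\rfloor$. If $n=0$, the claim follows from $\operatorname{gap}\le1$. Otherwise (3), (7) and Jensen's inequality give

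$$\mathbb E\operatorname{gap}(M)\le\frac7{q\gamma d}+Cm^{-1/36}\le\frac Cd.\qquad∎$$

### B.2. Proof of Theorem 1(b)

Call a function $h$ on $k$-sets *attainable* if some choice model $\mu$ has

$$\mathbb P_\mu(j\mid S)=\frac{1+h(S)}{2k}\qquad\text{for every $k$-set $S$ and every } j\in S.$$

The attainable functions form a convex set, and $\lambda^*$ attains $0$. Say that $h$ has *cost at most* $\tau$ if both $h/\tau$ and $-h/\tau$ are attainable. If each $h_i$ has cost at most $\tau_i$, then $\sum c_ih_i$ has cost at most $\sum|c_i|\tau_i$.

For a $k$-set $A$, define

$$z_A(S)=1-\frac{|S\setminus A|}{N-k}\in[0,1].$$

This is the probability that a uniform product outside $A$ is missing from $S$.

**Lemma 1.** *For every $k$-set $A$ and integer $\nu\ge0$, the function $z_A^\nu$ has cost at most $2+4q\nu$.*

*Proof.* Put $\omega=k/(N-k)\le2q$. Consider the following random prefixes, in which all draws are independent and uniform.

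- With weight $1$, the *special* prefix: $\nu$ products from outside $A$.
- With weight $\omega$, for each $0\le j<\nu$: one product from $A$, then $j$ from outside $A$.

The total weight is $W=1+\omega\nu$. Fix a $k$-set $S$, and write $\alpha=|S\cap A|/k$ and $z=z_A(S)$. Because $|S|=k$, we have $\omega(1-\alpha)=1-z$. The weight of prefixes containing no product of $S$ is

$$z^\nu+(1-z)\sum_{j<\nu}z^j=1.$$

A given product of $S\cap A$ is bought within the prefix with weight $\omega\nu/k=\nu/(N-k)$. A given product of $S\setminus A$ is bought within the prefix with weight

$$\frac1{N-k}\Big[\sum_{i<\nu}z^i+\sum_{j<\nu}(1-z)\sum_{i<j}z^i\Big]=\frac1{N-k}\sum_{j<\nu}\big[z^j+(1-z^j)\big]=\frac\nu{N-k}.$$

So purchases within the prefix are uniform on $S$.

Normalize the weights by $W$ and append one of two tails. The *buying* tail is an independent uniform ordering of all products, followed by $0$. The *leaving* tail is just $0$. After a non-special prefix, choose the tail by a fair coin. After the special prefix, always use the buying tail (sign $+$) or always use the leaving tail (sign $-$). Purchases remain uniform on $S$, and their total probability is

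$$1-\frac1{2W}\pm\frac{z^\nu}{2W}.$$

Mix this model equally with one that has no prefix and uses the buying tail with probability $1/(2W)$. The purchase probability becomes $\frac12\big(1\pm z^\nu/(2W)\big)$. The cost is therefore at most $2W\le2+4q\nu$. ∎

**Lemma 2.** *For every $k$-set $M$ and integer $n\ge1$, there is a function $\Phi$ on $k$-sets of cost at most $88n$ such that*

$$\Phi(M)=1,\qquad|\Phi(S)|\le\Big(\frac{6\,\big||S\cap M|-qk\big|}k\Big)^n.$$

*Proof.* Let $s=\lceil1/q\rceil\le3/(2q)$ and $\zeta=(1-q)^s\le1/e$. Put $L=5sn$ and

$$\psi(z)=\frac{z^s-\zeta}{1-\zeta}\Big(\frac{1+z^s}2\Big)^4,\qquad\phi(z)=\psi(z)^n\cdot\frac1L\sum_{i<L}z^i.$$

Take $\Phi=\phi(z_M)$. Then $\Phi(M)=\phi(1)=1$.

For $|z|=1$, write $z^s=e^{i\vartheta}$ and $x=\sin^2(\vartheta/2)$. Since $\zeta\le(1-\zeta)^2$,

$$|\psi(z)|^2=\Big(1+\frac{4\zeta x}{(1-\zeta)^2}\Big)(1-x)^4\le(1+4x)e^{-4x}\le1.$$

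By Parseval's identity, the squares of the coefficients of $\phi$ sum to at most $1/L$. Its degree is below $2L$, so their absolute values sum to at most $\sqrt2$. Lemma 1 bounds the cost of $\Phi$ by $\sqrt2(2+8qL)\le62\sqrt2\,n\le88n$.

For $z\in[0,1]$ we have $|\phi(z)|\le|\psi(z)|^n$ and $|\psi(z)|\le2s|z-(1-q)|$. The stated bound follows from

$$z_M(S)-(1-q)=\frac{|S\cap M|-qk}{N-k},\qquad\frac{2s}{N-k}\le\frac6k.\qquad∎$$

**Proof of the theorem.** By Hoeffding's inequality, all but a fraction $2m^{-3}\le1/m$ of the sets $M$ satisfy $\big||S_i\cap M|-qk\big|\le\sqrt{2k\log m}$ for every $i$. Fix such an $M$, and apply Lemma 2 with

$$n=\Big\lceil\frac{8\log m}{\log\big(k/(72\log m)\big)}\Big\rceil.$$

Then $|\Phi(S_i)|\le m^{-4}$ for all $i$. For small $c$ we have $k/(72\log m)\ge(N/\log m)^{1/2}$, so $n\le17d$.

It remains to remove these residuals exactly. Discard repeated past assortments and let $J=\lceil N\log(2m)\rceil$. Distinct $k$-sets $A,S$ satisfy $z_A(S)^J\le(1-1/N)^J\le1/(2m)$. The matrix $\big(z_{S_{i'}}(S_i)^J\big)_{i,i'}$ is therefore within $1/2$ of the identity in the $\ell_1$ operator norm, and its inverse has norm at most $2$. Hence there is a function

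$$g=\sum_ic_i\,z_{S_i}^J,\qquad\sum_i|c_i|\le2m^{-3},$$

that agrees with $\Phi$ on every $S_i$. By Lemma 1 its cost is at most $2m^{-3}(2+2J)\le1$. Also $|g(M)|\le2m^{-3}\le0.1$.

Thus $h=-(\Phi-g)/(89n)$ is attainable, vanishes on every $S_i$, and has $h(M)\le-1/(100n)$. A model attaining it lies in $\Lambda$ and earns at most $\big(1-1/(100n)\big)R_\lambda(M)$ on $M$, whatever the prices. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 2(a)

Offer each product independently: a member of $M$ with probability $q+(1-q)t$, and a non-member with probability $q(1-s)$. The point $(s,t)=(0,0)$ is the independent design, and $(1,1)$ is the assortment $M$. The expected value of $\tilde R_\mu$ is $(q+(1-q)t)\,G_\mu(s,t)$, where $G_\mu$ is the $\mu$-average of

$$G_\sigma(s,t)=\sum_{b\ge0}p_{j_b}(1-q)^b(1-t)^b(1-q+qs)^{a_b}.$$

Here $a_b$ counts the non-members ranked above $j_b$.

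Fix $K\ge1$ and an odd $T$, with $n=K+T\le N$. Let $\mathcal T[G]$ be the sum of the coefficients of $s^it^j$ in $G$ over $i\le K$ and $j\le T$. For $b\ge1$ we have the Bonferroni identity $\sum_{j\le T}(-1)^j\binom bj=-\binom{b-1}T$. Writing $Q(a)=\mathbb P(\mathrm{Bin}(a,q)\le K)$, we get

$$\mathcal T[G_\sigma]=R_\sigma(M)\,Q(a_0)-\sum_{b\ge1}p_{j_b}(1-q)^b\binom{b-1}TQ(a_b)\le R_\sigma(M).$$

This holds for every ranking, so

$$\operatorname{gap}(M)\le\big(R_\lambda(M)-\mathcal T[G_\lambda]\big)+\sup_{\mu\in\Lambda}\big|\mathcal T[G_\lambda-G_\mu]\big|. \tag{9}$$

**The first term.** Fix $\sigma$ and average over $M$. Markov's inequality gives

$$1-Q(a)\le2^{-K}(1+q)^a,\qquad Q(a)\le(2/q)^Kv^a,\quad\text{where } v=1-q+q^2/2.$$

The top $\ell$ products all miss $M$ with probability at most $(1-q)^\ell$. So the term $b=0$ contributes at most $2^{-K}\sum_\ell(1-q^2)^\ell=q^{-2}2^{-K}$.

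For $b\ge1$, the binomial theorem gives

$$(1-q)^b\binom{b-1}T\le(1+q/2)^{-T}u^b,\quad\text{where } u=(1-q)(2+q/2).$$

Let $X_\ell$ count the members of $M$ among the top $\ell$ products of $\sigma$. Distinct values of $b$ give distinct values of $\ell=a_b+b$, and then $X_\ell=b$. Hoeffding's convex comparison yields

$$\mathbb E\sum_bu^bv^{a_b}\le\sum_{\ell<N}\mathbb E\,u^{X_\ell}v^{\ell-X_\ell}\le\sum_{\ell\ge0}\big(qu+(1-q)v\big)^\ell=q^{-3},$$

because $qu+(1-q)v=1-q^3$.

Choose an integer $J=J(q)$ with $(1+q/2)^{2J}\ge4/q$, and set $T=2JK+1$. The first term of (9) then has expectation at most $2q^{-3}2^{-K}$.

**The second term.** Let $|s|=|t|=r:=\frac q2\sqrt{n/N}$. For each product, the expression (8), evaluated at its complex offer probability, is at most $1+r^2/q\le1+n/N$. Cauchy–Schwarz with respect to the independent design gives, for $\mu\in\Lambda$,

$$|q+(1-q)t|\,|G_\lambda-G_\mu|\le e^{n/2}\eta_M^{1/2}.$$

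The first factor is at least $q/2$. Summing Cauchy's coefficient estimates,

$$\big|\mathcal T[G_\lambda-G_\mu]\big|\le\frac8q\Big(\frac{4eN}{q^2n}\Big)^{n/2}\eta_M^{1/2}.$$

Take $\gamma$ from (2) with $D=4e/q^2$ and $\beta=1/6$, and set $K=\lfloor\gamma d/(2J+2)\rfloor$. If $K=0$, the claim follows from $\operatorname{gap}\le1$. Otherwise $n\le\gamma d$, and (3) and (9) give

$$\mathbb E\operatorname{gap}(M)\le2q^{-3}2^{-K}+Cm^{-1/12}\le Ce^{-cd}.\qquad∎$$

### C.2. Proof of Theorem 2(b)

Let $n=\lceil12d\rceil$. For small $c$ we have $n\le N/4$. Give the $n$-element sets $T$ of products the uniform probability measure, and take inner products and norms with respect to it. For an assortment $S$, let $f_S(T)=\mathbf 1\{T\cap S=\emptyset\}$. Let $V$ be the span of $f_{S_1},\dots,f_{S_m}$, and put

$$\delta(M)=\min_{v\in V}\|f_M-v\|_1.$$

**Step 1: $\operatorname{gap}(M)\ge q^22^{-n-2}\delta(M)$.** The choice probabilities of $\lambda^*$ arise from the following random list. Draw options independently, each product with probability $1/(N+k)$ and option $0$ with probability $k/(N+k)$, and stop at the first $0$. A list $(i_1,\dots,i_n,j,0)$ has probability $\theta=k/(N+k)^{n+2}$. The list $(i_1,\dots,i_n,0)$ has probability $(N+k)\theta$.

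By linear programming duality, there is $\xi$ orthogonal to $V$ with $\|\xi\|_\infty\le1$ and $\langle\xi,f_M\rangle=-\delta(M)$. For every $T$, every ordering $(i_1,\dots,i_n)$ of $T$ and every product $j$, move the signed mass $\theta\xi(T)$ from $(i_1,\dots,i_n,0)$ to $(i_1,\dots,i_n,j,0)$. All masses stay nonnegative.

For any assortment $S$ and any $j\in S$, the purchase probability of $j$ changes by

$$\theta\,n!\binom Nn\langle\xi,f_S\rangle.$$

The new model therefore lies in $\Lambda$. Its revenue on $M$ is lower than the truth by

$$k\theta\,n!\binom Nn\delta(M)\ge\frac{q^2}{(1+q)^2}\Big(\frac{3/4}{1+q}\Big)^n\delta(M)\ge q^22^{-n-2}\delta(M).$$

**Step 2: $\mathbb E\,\delta(M)\ge\frac14(q/4)^n$.** By Auerbach's lemma, $V$ has a basis $(b_i)$ of at most $m$ vectors with $\|b_i\|_1=1$, in which every $v\in V$ has coordinates at most $\|v\|_1$ in absolute value. By Markov's inequality, the set $E=\{T:\sum_i|b_i(T)|\le2m\}$ has measure at least $1/2$. Moreover $\|b_i\mathbf 1_E\|_2^2\le2m$.

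Define

$$\chi_M(T)=\prod_{j\in T}\big(q-\mathbf 1\{j\in M\}\big).$$

Then $|\chi_M|\le1$ and $f_M\chi_M=q^nf_M$. A minimizer $v$ in the definition of $\delta(M)$ has $\|v\|_1\le2$. Testing $f_M-v$ against $\chi_M\mathbf 1_E$ gives

$$\delta(M)\ge q^n\langle f_M,\mathbf 1_E\rangle-2\sum_i\big|\langle b_i\mathbf 1_E,\chi_M\rangle\big|. \tag{10}$$

A fixed $T$ misses $M$ with probability at least $4^{-n}$, because $N-k-n\ge N/4$. So the first term of (10) has expectation at least $\frac12(q/4)^n$.

If $M$ were drawn from the independent design, the variables $\chi_M(T)$ would be orthogonal. We would then have $\mathbb E\langle b_i\mathbf 1_E,\chi_M\rangle^2\le2m/\binom Nn$. Our $M$ is such a draw conditioned on its most likely size $k$, an event of probability at least $1/(N+1)\ge1/(2m)$. Hence

$$\mathbb E\big|\langle b_i\mathbf 1_E,\chi_M\rangle\big|\le2m\binom Nn^{-1/2}.$$

Substituting in (10),

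$$\mathbb E\,\delta(M)\ge\tfrac12(q/4)^n-4m^2(n/N)^{n/2}.$$

For small $c$ we have $q^2N/(16n)\ge(N/d)^{1/2}$. By (1),

$$\Big(\frac{q^2N}{16n}\Big)^{n/2}\ge(N/d)^{3d}\ge m^3\ge16m^2,$$

which proves Step 2.

Together the two steps give $\mathbb E\operatorname{gap}(M)\ge\frac{q^2}{16}(q/8)^n$. Since $n\le13d$ and $d\ge1$, this is at least $e^{-Cd}$. ∎
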